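# Reified Knowledge Hypergraphs: When Binary Relations Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

A relation on many entities can be reified into binary relations, but link predictors built this way have performed poorly. We ask whether the loss is inherent. We classify two families of binary models in which the auxiliary entity of a query is embedded by exactly solving a convex problem.

Reified SimplE with a strictly convex, superlinear, coordinatewise regularizer of small weight is fully expressive at all arities exactly when the derivative of the regularizer's conjugate is not a polynomial. With weight decay, it is barely better than chance on some ternary relations, in every dimension. With the cubic regularizer N3, it separates every world that HSimplE or HypE separates, in a dimension larger by a factor that depends only on the maximum arity. On some relations it needs exponentially fewer dimensions than they do.

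For distance models with role-specific matrices and weights, a quadratic penalty gives only pairwise scores. Every other coercive convex penalty reproduces the rankings of any finite-precision encoder with a dot-product decoder, in a dimension linear in its circuit size for fixed arity. All results concern expressivity, with real parameters of unrestricted precision.

## 1 Introduction

A *knowledge hypergraph* records facts such as *treats(drug, disease, age group)*, whose relations take any number of arguments. Link prediction asks for the missing argument of such a fact. Since link prediction for binary relations is well developed, it is natural to convert the hypergraph into a graph.

There are two standard conversions. *Star-to-clique* links all pairs of arguments of a fact, and forgets which pairs occurred together. *Reification* creates an auxiliary entity for the fact and links it to each argument, and forgets nothing. However, a new query has a new auxiliary entity, whose embedding must be fitted from the known arguments.

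Fatemi et al. [2020] tried this with the binary model SimplE. The resulting predictor, r-SimplE, reached a mean reciprocal rank (MRR) of 0.102 on JF17K. Their direct models, HSimplE and HypE, reached 0.472 and 0.494, and they proved both fully expressive. Many direct models followed, and whether they are necessary is still debated [Wang et al., 2025]. Experiments cannot tell us whether reification itself is limited or only one way of using it.

We answer the expressivity side of this question. What matters is the objective used to fit the auxiliary entity. Weight decay confines its embedding to the span of the known arguments, and the model then cannot represent most ternary relations. Changing the exponent of the regularizer from 2 to 3 removes this obstacle. The same binary model then subsumes HSimplE and HypE, up to a constant factor in dimension for fixed arity.

This paper contributes:

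1. a lower bound, valid in every dimension, for bilinear models fitted with weight decay (Theorem 1);
2. an exact criterion for full expressivity of r-SimplE with a coordinatewise convex regularizer (Theorem 2);
3. a simulation of HSimplE and HypE by r-SimplE with N3, and an exponential lower bound for the reverse simulation (Theorems 3 and 4);
4. a dichotomy for weighted distance models with a coercive convex penalty: they are either pairwise or able to simulate arbitrary circuits (Theorem 5).

## 2 Related Work

The closest work falls into three groups.

**Knowledge hypergraph completion.** Wen et al. [2016] and Fatemi et al. [2020] argued for modeling higher arities directly. Fatemi et al. [2021] showed that several direct models are not fully expressive. TransEQ [Liu et al., 2024] reifies the graph and is fully expressive, but inherits this property from a higher-arity decoder. Wang et al. [2025] compare conversions experimentally, and Pradel [2026] trains graph neural networks on reified data. We know of no earlier characterization of what a binary scoring function can express after reification.

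**Nonlinearities and latent variables.** Theorem 2 resembles the criterion of Leshno et al. [1993] for activation functions. It uses a classical differencing argument for ridge functions [Diaconis and Shahshahani, 1984]. Bulso and Roudi [2021] show that restricted Boltzmann machines are pairwise for quadratic potentials and otherwise have interactions of all orders. Extracting products from Taylor coefficients appears in Lin et al. [2017]. Our setting has constraints absent from these works: there are no biases or free output weights, and one entity coordinate must serve in every position, as both input and output.

**Complexity.** Theorem 1 combines the representer theorem [Schölkopf et al., 2001] with sign-pattern counting in the manner of Alon et al. [1985]. The lower bound in Theorem 4 comes from Chattopadhyay and Mande [2018]. Circuits have been encoded in linear programs [Dobkin et al., 1979] and in spin systems (see Reinhart and De les Coves [2026]). Theorem 5 determines exactly which convex penalties permit such an encoding.

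## 3 Definition and Notation

A *world* has a set $\mathcal E$ of $n$ entities, finitely many relations, and a set of true tuples $r(e_1,\dots,e_k)$. Entities may repeat within a tuple. Arities lie between $3$ and $\alpha$, since binary relations are not reified. A *query* is a tuple with one position $i$ left open, and a model scores every candidate $e_i$.

A model *ranks* a world if, in every query, all true completions outscore all false ones. This says that the filtered MRR is 1. It *separates* the world if each relation has a threshold that lies below its true completions and above its false ones in all queries. It is *fully expressive* if it can separate every world.

A *multilinear model* of dimension $d$ has scores
$$\phi_r(e_1,\dots,e_k)=\sum_{j=1}^d w_{r,j}\prod_{l=1}^k y_{l,j}(e_l).$$
HSimplE, HypE, m-CP and m-DistMult all have this form.

Reification replaces $r$ by binary relations $r_1,\dots,r_k$, called *roles*. To answer a query, we fit an embedding $\mathbf z$ to the facts $r_l(z,e_l)$ with $l\ne i$, and then score the candidates for $r_i(z,?)$. This is the protocol of Fatemi et al. [2020]. We make the fit precise for two families.

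**r-SimplE.** After exchanging the two halves of each entity vector, SimplE [Kazemi and Poole, 2018] scores $r_l(z,e)$ by $\odot(\mathbf r_l,\mathbf z,\mathbf e)=\sum_{j=1}^D r_{l,j}z_je_j$. The fit is
$$\mathbf z=\arg\min_{\mathbf z}\ \sum_{l\ne i}\ell\big(\odot(\mathbf r_l,\mathbf z,\mathbf e_l)\big)+\lambda\sum_{j=1}^D\omega(z_j),\qquad\lambda>0.\tag{1}$$
The loss $\ell:\mathbb R\to\mathbb R$ is convex with $\ell'(0)=-1$. Suitably scaled logistic, hinge and squared losses qualify. The regularizer $\omega:\mathbb R\to\mathbb R\cup\{\infty\}$ is lower semicontinuous, finite at $0$, strictly convex where finite, and satisfies $\omega(z)/|z|\to\infty$ as $|z|\to\infty$.

The *link* of $\omega$ is the derivative of its convex conjugate, namely the continuous function
$$g(t)=\arg\max_z\,\big(tz-\omega(z)\big).$$
The *power regularizer* $|z|^p/p$ has link $g(t)=\operatorname{sgn}(t)|t|^\theta$, where $\theta=1/(p-1)$. Weight decay is $p=2$, and N3 [Lacroix et al., 2018] is $p=3$.

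**Distance models.** These score $r_l(z,e)$ by
$$-\sum_j w_j\,\psi\big((A\mathbf z-B\mathbf e+\mathbf t)_j\big),$$
where $A,B,\mathbf t$ and the weights $w_j\ge0$ depend on the role. The penalty $\psi:\mathbb R\to\mathbb R$ is convex and *coercive*, meaning that it tends to $\infty$ in both directions. The fit maximizes the total score of the known facts, with ties broken by least norm.

For $\psi(t)=|t|^p$ the weights can be absorbed into the other parameters. The case $p=1$ is STransE [Nguyen et al., 2016] with the $\ell_1$ norm.

## 4 Knowledge Hypergraph Completion by Reification

We state the results with their main ideas. Complete proofs are in the supplementary material.

### 4.1 When Reification Fails

Call a model *$N$-sparse* for a $k$-ary relation if two conditions hold for the queries $r(e_1,\dots,e_{k-1},?)$:

- Candidate $e$ has score $\langle\mathbf z,\mathbf u(e)\rangle$, up to a term independent of $e$.
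- Each $\mathbf z$ is a linear combination of at most $N$ vectors from one dictionary of size at most $Nn^{k-2}$.

The dimension, the dictionary and the coefficients are arbitrary. Fix $\lfloor n/2\rfloor$ disjoint pairs of entities. A *test* consists of one such query and one pair of candidates.

**Theorem 1 (Failure).** *For $k\ge3$ and $N\ge1$, there is a $k$-ary relation with exactly one true completion in each test such that every $N$-sparse model scores the true completion strictly higher in at most a fraction*
$$\frac12+O\Big(\sqrt{kN\log(Nn)/n}\Big)$$
*of the tests. In particular, this applies with $N=(k-1)(s+1)$ to every bilinear binary model fitted with weight decay, for any loss on the scores of the known facts and of $s$ negative samples per known fact.*

*Proof idea.* Such models have $O(Nn^{k-1})$ effective parameters, while the relation has about $n^k/2$ independent bits.

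### 4.2 When Reification Succeeds

**Theorem 2 (Expressivity).** *Consider r-SimplE with the fit (1).*

*(a) If $g$ is not a polynomial, then every world can be separated for all sufficiently small $\lambda$.*

*(b) If $g$ is a polynomial of degree $q$, then for every $k\ge\max(3,q+2)$ some $k$-ary world cannot be ranked, whatever the dimension and $\lambda$.*

*Proof idea.* For small $\lambda$, each coordinate of $\mathbf z$ is close to $g$ applied to a sum over the known arguments. We show that the resulting scores span all functions, in all $k$ query directions at once.

Among power regularizers, the failures are therefore exactly $p=2,\frac43,\frac65,\dots$. Weight decay together with an $\ell_1$ term or a nonnegativity constraint is fully expressive.

The next theorem shows that reification is also efficient.

**Theorem 3 (Simulation).** *Suppose that either $\omega$ is a power regularizer with $p>2$ and $\lambda$ is arbitrary, or $g$ is analytic and not a polynomial near $0$ and $\lambda$ is sufficiently small for the model being simulated. There is a constant $C=C(\alpha,\omega)$ with the following properties.*

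*(a) If a multilinear model of dimension $d$ separates a world, then so does r-SimplE in dimension at most $Cd$.*

*(b) If the values $y_{l,j}(e)$ of a multilinear model are $b$-bit integers, then r-SimplE in dimension at most $Cb^\alpha d$ reproduces all its strict comparisons between candidates.*

*For the power regularizers, $C=\alpha^{O(\alpha^2)}$.*

*Proof idea.* The difficulty is that r-SimplE can only rescale an entity coordinate according to its position, whereas HypE uses different features in different positions. We first build products of sums $\sum_lc_lx(e_l)$. A polynomial in such sums then identifies which entity occupies which position.

The constant does not depend on the number of entities, relations or facts. Hence every dimension bound proved for HSimplE or HypE transfers to r-SimplE, up to this constant. In the absence of ties, part (b) preserves MRR and Hit@t on every test set. There is no comparable simulation in the other direction.

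**Theorem 4 (Succinctness).** *Let $\omega$ be a power regularizer with $p>2$. For infinitely many $L$, there is a relation of arity five that r-SimplE separates in dimension $O(L)$, while every multilinear model that ranks it has dimension $2^{\Omega(L^{1/3})}$.*

*Proof idea.* The singularity of $g$ at $0$ lets a constant number of coordinates test two attributes for equality exactly.

### 4.3 Beyond Multilinear Models

An *encoder model of size $(S,b)$* gives each entity a code $\sigma(e)\in\{\pm1\}^b$. For each relation and open position, a Boolean circuit with at most $S$ gates of fan-in two maps the known codes to the binary digits of a vector $\mathbf q\in\mathbb Z^b$. Candidate $e$ has score $\langle\mathbf q,\sigma(e)\rangle$.

A dot product is linear in the bits of the candidate's embedding. So this class contains every fixed-point model that encodes the known arguments and takes a dot product with the candidate, including transformer encoders.

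**Theorem 5 (Quadratic or universal).** *Let $\psi$ be convex and coercive.*

*(a) If $\psi$ is quadratic, then the score of a candidate is a sum of terms that each involve only one known entity, up to a term independent of the candidate. The model is $(k-1)$-sparse, so Theorem 1 applies.*

*(b) Otherwise, every encoder model of size $(S,b)$ has all its strict comparisons between candidates reproduced by a distance model. This model has entity embeddings $\sigma(e)$, and its auxiliary dimension and number of rows per role are $O(\alpha(S+\alpha b))$.*

*Proof idea.* Any penalty that is not quadratic yields a convex energy whose minimizer computes AND. Giving successive gates rapidly decreasing weights makes the fit evaluate the circuit.

Thus a quadratic penalty turns reification into a weighted star-to-clique conversion. Every other coercive convex penalty lets the binary model rank every world.

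## 5 Conclusions

For the two families studied here, reification loses expressive power only under polynomial links and quadratic penalties. With N3, or with an $\ell_1$ distance, a binary model is as compact as the corresponding class of direct models, up to a factor depending on the arity.

These results do not establish that gradient descent finds the embeddings. The constructions use small margins, the constant in Theorem 3 is large, and the fit (1) uses no negative samples. Theorem 1 concerns dense relations, and does not cover adaptive optimizers or a softmax over all entities. It therefore does not by itself explain the measured performance of r-SimplE. The main question left open is whether training can realize the expressive power shown here.

## Supplementary Material

### Proof of Theorem 1

We use the following bound [Warren, 1968; Goldberg and Jerrum, 1995]. A list of $M$ polynomials of degree at most two in $V$ real variables has at most $(16eM)^V$ sign patterns in $\{-,0,+\}^M$.

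There are $Q=n^{k-1}$ queries and $M=Q\lfloor n/2\rfloor$ tests. The dictionary indices used by all the queries can be chosen in at most $(Nn^{k-2})^{NQ}$ ways. Fix one choice.

The score difference in each test is then a quadratic polynomial in the $NQ$ coefficients and the $NQ$ inner products between dictionary vectors and the vectors $\mathbf u(e)$. Hence all $N$-sparse models together produce at most $\exp(O(kNQ\log(Nn)))$ sign patterns.

Choose the true completion of each test by an independent fair coin. By Hoeffding's inequality, a fixed pattern is correct on more than $(\frac12+\varepsilon)M$ tests with probability at most $\exp(-2\varepsilon^2M)$. A union bound gives the first claim.

A bilinear model scores $r_l(z,e)$ by $\langle\mathbf z,\mathbf u_l(e)\rangle$. Projecting $\mathbf z$ onto the span of the $(k-1)(s+1)$ vectors that occur in the loss preserves the loss, and reduces the norm unless $\mathbf z$ is already in that span. So every minimizer lies in the span. The $(k-1)n$ vectors $\mathbf u_l(e)$ with $l<k$ form the dictionary. ∎

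### Coordinates of r-SimplE

The optimality condition for (1) is
$$z_j=g\Big(\lambda^{-1}\sum_{l\ne i}a_l\,r_{l,j}\,e_{l,j}\Big),\qquad -a_l\in\partial\ell\big(\odot(\mathbf r_l,\mathbf z,\mathbf e_l)\big).\tag{2}$$

A *feature* is a function $x:\mathcal E\to\mathbb R$. For a feature $x$ and $\rho\in\mathbb R^k$, the *unit* $U(x,\rho)$ is the array with rows $i\in[k]$, columns $\bar e=(e_1,\dots,e_k)\in\mathcal E^k$, and entries
$$U(x,\rho)[i,\bar e]=\rho_i\,x(e_i)\,g\Big(\sum_{l\ne i}\rho_l\,x(e_l)\Big).$$

**Lemma 1.** *(a) The array $-U(x,\rho)$ is a sum of $2^k-1$ units with feature $x$.*

*(b) Fix features $x_1,\dots,x_D$ and, for each relation $r$, vectors $\rho^r_1,\dots,\rho^r_D$. Set $e_j=x_j(e)$ and $r_{l,j}=\lambda\rho^r_{j,l}$. As $\lambda\to0$, the scores of r-SimplE divided by $\lambda$ converge to $\sum_jU(x_j,\rho_j^r)$. For a power regularizer, the same scores can be attained with any fixed regularization weight.*

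*Proof.* (a) Row $i$ is odd in $\rho_i$. So the units obtained from all $2^k$ sign changes of $\rho$ sum to zero.

(b) Put $\mathbf v_l=(\rho^r_{j,l}x_j(e_l))_j$. Comparing the optimum with $\mathbf z=0$ and using $\ell(t)\ge\ell(0)-t$ gives
$$\sum_j\omega(z_j)-\sum_{l\ne i}\langle\mathbf z,\mathbf v_l\rangle\le D\,\omega(0).$$
By superlinearity, $\mathbf z$ is bounded independently of $\lambda$. The scores are therefore $O(\lambda)$, so $a_l\to1$ in (2). Continuity of $g$ gives the limit.

For a power regularizer with fixed weight $\lambda_0$, take $r_{l,j}=\delta\rho^r_{j,l}$ and substitute $\mathbf z=(\delta/\lambda_0)^\theta\mathbf z'$. This gives the preceding problem, and the same scores, with $\lambda=\delta(\delta/\lambda_0)^\theta$. Now let $\delta\to0$. ∎

It therefore suffices to construct sums of units with the required strict inequalities. A relation can ignore a coordinate by taking $\rho=0$.

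### Proof of Theorem 2

**(b)** By (2), $\mathbf z$ is a linear combination of the coordinatewise monomials of degree at most $q$ in the $k-1$ vectors $(r_{l,j}e_{l,j})_j$. There are $N=\binom{k-1+q}{q}$ such monomials, and each depends on at most $q\le k-2$ entities. So the model is $N$-sparse, and Theorem 1 applies for large $n$.

**(a)** We show that the units span all arrays. Suppose that an array $c$ is orthogonal to every unit. For $\bar a\in\mathcal E^{[k]\setminus\{i\}}$, let $c_i(\bar a,e)$ be its entry in row $i$ with known entities $\bar a$ and candidate $e$. Write
$$C_{i,\bar a}(x)=\sum_ec_i(\bar a,e)\,x(e),\qquad \mathbf v_{\bar a}=(x(a_l))_{l\ne i}.$$
Then, for all $x$ and $\rho$,
$$\sum_i\rho_i\sum_{\bar a}C_{i,\bar a}(x)\,g\big(\langle\rho_{-i},\mathbf v_{\bar a}\rangle\big)=0.\tag{3}$$

*Nonconstant tuples.* Fix $i$ and a tuple $\bar a$ whose entries are not all equal. Let $x$ have algebraically independent values.

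No other $\mathbf v_{\bar a'}$ is parallel to $\mathbf v_{\bar a}$. Indeed, parallelism gives $x(a_l)x(a'_m)=x(a_m)x(a'_l)$ for all $l,m$. For each $l$, choosing $m$ with $a_m\ne a_l$ forces $a'_l=a_l$.

Fix $h\in\mathbb R$ and set $\rho_i=1$. For every $l\ne i$, apply to (3) a second difference in $\rho_l$ with step $h/x(a_l)$. This removes the $l$th summand, which is linear in $\rho_l$. Next, for each $\bar a'\ne\bar a$, apply a difference in a direction orthogonal to $\mathbf v_{\bar a'}$ whose inner product with $\mathbf v_{\bar a}$ is $h$. This removes the term of $\bar a'$. What remains is
$$C_{i,\bar a}(x)\,\Delta_h^\nu g\equiv0,$$
with $\nu$ independent of $h$.

By Fréchet's theorem, a continuous function with $\Delta_h^\nu g\equiv0$ for all $h$ is a polynomial. Hence $C_{i,\bar a}(x)=0$ on a dense set of $x$, and $c_i(\bar a,\cdot)=0$.

*Constant tuples.* Write $c_i(a,e)$ for the entries with $\bar a=(a,\dots,a)$, and put
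$$H_i(x)=\sum_{a,e}c_i(a,e)\,x(e)\,g(x(a)).$$
Taking $\rho$ to be the indicator of $\{i,l\}$ in (3) gives $H_i+H_l=0$ for all $i\ne l$. Since $k\ge3$, every $H_i$ vanishes.

For $a\ne e$, a first difference in $x(e)$ and a second difference in $x(a)$ isolate the term $c_i(a,e)$. As $g$ is not affine, this coefficient is zero. Finally, a feature supported on $a$ gives $c_i(a,a)\,t\,g(t)=0$ for all $t$. Hence $c=0$.

*Conclusion.* By Lemma 1(a), the finite sums of units form a group. This group spans the space, so it contains a lattice of full rank. Such a lattice meets every open orthant. Choose the orthant that is positive exactly on the true tuples, in every row. Give each relation its own coordinates and apply Lemma 1(b). ∎

### Proof of Theorem 3

Fix an arity $k$ and a position $i$. A function $F:\mathcal E^k\to\mathbb R$ has *cost at most $m$* if it is a limit of functions $\tilde F$ with the following property. There are $m$ features such that, for every real $w$, some $m$ units on these features sum to the array with row $i$ equal to $w\tilde F$ and all other rows zero.

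Cost is subadditive, and a bound on cost is preserved by scalar multiples and limits. Since $w$ is free, different relations can use the same coordinates with different weights.

**Lemma 2.** *Let $X$ be a feature, let $J\subseteq[k]\setminus\{i\}$, and let $m_l\ge2$ be integers for $l\in J$. Apply to the function*
$$\rho\mapsto X(e_i)\,g\Big(\sum_{l\in J}\rho_lX(e_l)\Big)$$
*an $m_l$th forward difference in each $\rho_l$, at any base point and with any step. The resulting function of $\bar e$ has cost at most $8^k\prod_lm_l$.*

*Proof.* First let every $m_l=2$. Apply the differences to $U(X,\rho)$, with $\rho_i=w$ and $\rho_l=0$ outside $J\cup\{i\}$. A row $l\in J$ is linear in $\rho_l$ and vanishes. The rows outside $J\cup\{i\}$ are zero already. The result is a signed sum of $4^{|J|}$ units, and hence a sum of at most $8^k$ units by Lemma 1(a).

Higher differences are linear combinations of $\prod_l(m_l-1)$ such second differences. ∎

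Call $c\in\mathbb R^k$ *available* if $\prod_lX(e_l)^{c_l}$ has cost at most some constant $C_0$, for every entity set and every positive feature $X$. For a feature $x$, write
$$u_x(\bar e)=\sum_lc_l\,x(e_l).$$

**Lemma 3.** *Under the hypotheses of Theorem 3, some available $c$ has pairwise distinct subset sums. For any available $c$ and any features $x_1,\dots,x_s,h$, the function $u_{x_1}\cdots u_{x_s}u_h^N$ has cost at most $2^s(N+1)C_0$.*

*Proof.* Fix a position $o\ne i$.

For a power regularizer, we have $0<\theta<1$. Use Lemma 2 with $o\in J$ and $m_o=2$, at the base point with $\rho_o=1$ and all other entries zero. Put $m=\sum_{l\in J\setminus\{o\}}m_l$. Dividing by the appropriate power of the step and letting the step tend to zero gives
$$\theta(\theta-1)\cdots(\theta-m-1)\;X(e_i)\,X(e_o)^{\theta-m}\prod_{l\in J\setminus\{o\}}X(e_l)^{m_l}.\tag{4}$$
The constant is nonzero. Take $J=[k]\setminus\{i\}$, and let the exponents $m_l$ with $l\ne o$ be $2,4,\dots,2^{k-2}$. Then $c_i=1$ and $c_o$ is not an integer, so the subset sums are distinct. Here $C_0=2^{O(k^2)}$.

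For an analytic link, use the base point $0$ and the same $m_l$ for $l\ne i,o$. Choose $m_o\ge2^{k-1}$ so that the derivative of $g$ at $0$ of order $\sum_{l\ne i}m_l$ is nonzero. The limit is a nonzero multiple of $X(e_i)\prod_{l\ne i}X(e_l)^{m_l}$. Its exponents again have distinct subset sums.

For the second claim, take $X=\exp(\varepsilon h+\sum_\beta\delta_\beta x_\beta)$. Then $\exp(\varepsilon u_h+\sum_\beta\delta_\beta u_{x_\beta})$ has cost at most $C_0$. Its derivative $\partial_\varepsilon^N\partial_{\delta_1}\cdots\partial_{\delta_s}$ at zero is the required function. This derivative is a limit of linear combinations of $2^s(N+1)$ values. ∎

Fix an available $c$ with distinct subset sums, and write $c(I)=\sum_{l\in I}c_l$. We use the following observation. Suppose that the distinct values of a feature $x$ are linearly independent over the countable field generated by $c$. Then $u_x(\bar e)$ determines $(x(e_1),\dots,x(e_k))$, because the coefficient of each value is the sum of $c$ over the positions that take it.

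**(b)** Let $y_1,\dots,y_k$ be features with values in $\{0,1\}$. Let $x$ assign linearly independent numbers to the $2^k$ patterns $(y_1(e),\dots,y_k(e))$. Then $u_x$ takes at most $2^{k^2}$ values and determines $\prod_ly_l(e_l)$. By interpolation and Lemma 3, this product has cost $2^{O(k^2)}C_0$.

A product of $k$ features with $b$-bit integer values is a linear combination of $b^k$ such products. Sum over $j\le d$, over positions $i$, and over arities. We obtain sums of units that approximate all the scores arbitrarily well, and Lemma 1(b) completes the proof.

**(a)** Add one constant coordinate to the multilinear model so that all thresholds are zero. Choose a feature $h$ whose $n$ values are linearly independent over the field above. Then $u_h$ is injective on $\mathcal E^k$.

The *pattern* of a tuple is the partition of $[k]$ into positions that hold the same entity. Represent each partition with $s$ blocks by one surjection $\pi:[k]\to[s]$, and define the polynomial
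$$W_\pi(t_1,\dots,t_s,u)=\prod_{\beta<\beta'}(t_\beta-t_{\beta'})^2\prod_{\substack{\gamma:[k]\to[s]\\ \gamma\ne\pi}}\Big(u-\sum_lc_l\,t_{\gamma(l)}\Big)^2.$$
Given real features $y_1,\dots,y_k$, define the features $Y_\beta=\prod_{l\in\pi^{-1}(\beta)}y_l$. Set
$$F_\pi(\bar e)=\sum_{f:[s]\to[k]}\ \prod_{\beta=1}^s\frac{c_{f(\beta)}\,Y_\beta(e_{f(\beta)})}{c(\pi^{-1}(\beta))}\ \cdot W_\pi\big(h(e_{f(1)}),\dots,h(e_{f(s)}),u_h(\bar e)\big).$$
The denominators are nonzero because the subset sums are distinct.

*Cost of $F_\pi$.* A monomial $u^N\prod_\beta t_\beta^{\nu_\beta}$ of $W_\pi$ contributes a constant multiple of $u_h^N\prod_\beta u_{Y_\beta h^{\nu_\beta}}$. The polynomial has at most $k+1$ variables and degree at most $k^2+2k^k$. By Lemma 3, $F_\pi$ has cost $k^{O(k^2)}C_0$.

*Values of $F_\pi$.* The term of $f$ vanishes unless the entities $a_\beta=e_{f(\beta)}$ are distinct. So $F_\pi(\bar e)=0$ if $\bar e$ contains fewer than $s$ distinct entities.

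Suppose that $\bar e$ contains exactly $s$ distinct entities and that the $a_\beta$ are distinct. There is a unique $\gamma$ with $e_l=a_{\gamma(l)}$ for all $l$. If $\gamma\ne\pi$, a factor of $W_\pi$ vanishes. If $\gamma=\pi$, injectivity of $u_h$ shows that $W_\pi$ is positive.

The case $\gamma=\pi$ occurs exactly when $\bar e$ has pattern $\pi$ and $f(\beta)\in\pi^{-1}(\beta)$ for all $\beta$. All such $f$ give the same value $B(\bar e)>0$ of $W_\pi$, and this value does not depend on the $y_l$. Summing over these $f$ cancels the denominators. Hence, on tuples with exactly $s$ distinct entities,
$$F_\pi(\bar e)=\begin{cases}B(\bar e)\prod_ly_l(e_l)&\text{if }\bar e\text{ has pattern }\pi,\\0&\text{otherwise.}\end{cases}$$

*Assembly.* Let $F_{\pi,j}$ be this function for the $j$th coordinate of the multilinear model, and let $s(\pi)$ be the number of blocks of $\pi$. On a tuple with $s$ distinct entities,
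$$\sum_\pi T^{s(\pi)}\sum_jw_{r,j}F_{\pi,j}(\bar e)=T^s\big(B(\bar e)\,\phi_r(\bar e)+O(1/T)\big).$$
For large $T$, this has the sign of $\phi_r(\bar e)$ for every $r$ and $\bar e$.

The features used do not depend on $r$. There are at most $k^k$ partitions, so the total cost is $k^{O(k^2)}C_0\,d$. Sum over positions and arities, approximate closely enough to preserve all signs, and apply Lemma 1(b). ∎

### Proof of Theorem 4

Chattopadhyay and Mande [2018] exhibit decision lists of $L$ equalities with sign rank $2^{\Omega(L^{1/3})}$. A decision list is a linear threshold function. So, for infinitely many $L$, there are an alphabet $[m]$ and real weights such that
$$K(a,a')=w_0+\sum_{j=1}^Lw_j\mathbf 1[a_j=a'_j],\qquad a,a'\in[m]^L,$$
is never zero, and every real matrix with the signs of $K$ has rank $2^{\Omega(L^{1/3})}$.

Let the entities be the *records* $a\in[m]^L$ and two *labels* $+1$ and $-1$. A tuple is *well formed* if it equals $(a,a,a',a',\varsigma)$ for records $a,a'$ and a label $\varsigma$. A tuple is true if it is well formed and $\varsigma K(a,a')>0$.

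*Lower bound.* Suppose that a multilinear model of dimension $d$ ranks this world. Then the matrix
$$\phi(a,a,a',a',+1)-\phi(a,a,a',a',-1)$$
has rank at most $d$ and has the signs of $K$.

*Equality tests.* Fix $i$, and choose $o\in\{1,2\}\setminus\{i\}$ and $o'\in\{3,4\}\setminus\{i\}$. Apply Lemma 2 with $J=[5]\setminus\{i\}$, with all $m_l=2$, and with step $\delta$. Use the base point with $\rho_o=1$, $\rho_{o'}=-1$, and all other entries zero.

Divide by $\delta^\theta$ and let $\delta\to0$. Since $g$ is smooth away from $0$ and homogeneous of degree $\theta<1$, the limit is
$$\mathbf 1[X(e_o)=X(e_{o'})]\;X(e_i)\;\Big(\prod_{l\ne i}\Delta^2_{X(e_l)}\Big)g(0).\tag{5}$$
This function has cost $O(1)$. Its last factor is continuous in the steps and vanishes if any step is zero. When all steps equal 1, that factor is $\kappa=\Delta_1^8g(0)$. By the mean value theorem for differences, $\kappa=g^{(8)}(\zeta)$ for some $\zeta\in(0,8)$, so $\kappa\ne0$.

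For an attribute $j$ and a label $\varsigma$, set $X(a)=1+\varepsilon a_j$, $X(\varsigma)=1$ and $X(-\varsigma)=0$. The indicator in (5) does not depend on $\varepsilon>0$, so (5) converges as $\varepsilon\to0$. On well-formed tuples the limit is
$$\kappa\,\mathbf 1[a_j=a'_j]\,\mathbf 1[e_5=\varsigma].$$
A constant attribute handles $w_0$. Hence some function $F$ of cost $O(L)$ equals $\varsigma K(a,a')$ on all well-formed tuples.

*Excluding other tuples.* For an injective feature $h$, let
$$P=(h(e_1)-h(e_2))^2+(h(e_3)-h(e_4))^2+\mathbf 1[e_1\text{ is a label}]+\mathbf 1[e_3\text{ is a label}]+\mathbf 1[e_5\text{ is a record}].$$
It is zero on well-formed tuples and positive on all others. The indicators have cost $O(1)$ by the proof of Theorem 3(b).

For the squares, Lemma 3 shows that, for every available $c$,
$$c([k])\,u_{h^2}-u_h^2=\sum_{l<l'}c_lc_{l'}\big(h(e_l)-h(e_{l'})\big)^2$$
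has cost $O(1)$. Formula (4) with $J=\{o\}$ then gives the square for any pair of positions $\{i,o\}$. Formula (4) with $J=\{o,l\}$ and $m_l=2$ gives the square for any pair $\{o,l\}$ that avoids $i$, after subtracting the squares that involve $i$.

So $F-TP$ has cost $O(L)$, and for large $T$ it is positive on true tuples and negative on false ones. Do this for all five positions and apply Lemma 1(b). ∎

### Proof of Theorem 5

**(a)** The fit is a least-squares problem whose Hessian does not depend on the known entities. Its least-norm solution therefore has the form $\mathbf z=\sum_{l\ne i}\mathbf z_l(e_l)$, with the constant absorbed into one summand. Expanding the quadratic shows that a candidate's score is $\langle(\mathbf z,1),\mathbf u(e)\rangle$ for a suitable $\mathbf u$, up to a term independent of $e$. Absorbing the final coordinate into one summand proves both claims.

**(b)** Shift $\psi$ so that its minimum is zero, and let $t^*$ be its largest minimizer. Put
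$$\chi(t)=\psi(t^*+t)+\psi(t^*-t).$$
This function is even, convex and coercive, and vanishes only at $0$.

**Lemma 4.** *There is a nonnegative combination $G(y,s)\ge\chi(y)$ of at most seven functions $\psi(\text{affine in }y,s)$ whose unique minimizer in $y$ is $0$ for $s=0,1$ and is $1$ for $s=2$.*

*Proof.* Let $(y_0,y_1,y_2)=(0,0,1)$. Take points $t_0,t_1,t_2$ at which $\psi$ is differentiable, and put $a=t_0-2t_1+t_2$. The function
$$\psi\big(t_0+(t_1-t_0)s+ay\big)$$
has argument $t_s$ at the point $(y_s,s)$. Its derivatives in $y$ at these three points form the vector
$$a\,\big(\psi'(t_0),\psi'(t_1),\psi'(t_2)\big).$$

We claim that these vectors generate $\mathbb R^3$ as a convex cone. Otherwise, some $\mu\ne0$ satisfies $a\sum_s\mu_s\psi'(t_s)\ge0$ for all such triples. The derivative $\psi'$ is continuous on its domain, which has full measure. Perturbing $t_0$ in both directions at a triple with $a=0$ therefore gives
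$$\mu_0\psi'(t-h)+\mu_1\psi'(t)+\mu_2\psi'(t+h)=0$$
for almost all $(t,h)$.

Every mollification $f$ of $\psi'$ satisfies this identity everywhere, and $f$ is nonconstant because $\psi$ is coercive. Setting $h=0$ gives $\mu_0+\mu_1+\mu_2=0$. Differentiating once in $h$ at $0$ gives $\mu_0=\mu_2$, and hence $\mu_0\ne0$. Differentiating twice gives $f''=0$. Thus $\psi'$ is affine and $\psi$ is quadratic, a contradiction.

Now consider $\chi(y)+\chi(y-1)$. At each $y_s$ it has a supporting line that touches its graph only there, because one summand has its unique minimum at $y_s$. Let $\xi\in\mathbb R^3$ list the three slopes.

By the claim and Carathéodory's theorem, $-\xi$ is a nonnegative combination of three of the vectors above. Add the corresponding three functions to $\chi(y)+\chi(y-1)$ to obtain $G$. Then $G(\cdot,s)$ has a horizontal supporting line that touches its graph only at $y_s$. ∎

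We call the negative of a score an *energy*. Fix a relation, since different relations have their own matrices. Up to a constant factor in $S$, we may assume that all gates are AND gates with possibly negated inputs.

For each position $i$, reserve a separate block of coordinates $v_1,\dots,v_T$ of $\mathbf z$. It consists of the $(k-1)b$ inputs of the circuit for $i$, then its gates in topological order, then $b$ outputs. Give each coordinate a local energy $E_t$:

- The input for bit $j$ of position $l\ne i$ has $E_t=\chi\big(v_t-\frac{1+\sigma_j(e_l)}2\big)$.
- A gate has $E_t=G(v_t,s)$, where $s$ is the sum of its two inputs and a negated input $v$ is read as $1-v$.
- Output $j$ has $E_t=\chi(v_t-\varepsilon q_j)$, where $q_j$ is read as an affine function of the coordinates that hold its digits.

Distribute the energies among the roles as follows.

1. Put each input energy in its role $l$, with weight $\eta^t$.
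2. Put each gate and output energy in every role, with weight $\eta^t/(k-1)$.
3. Put $\eta^{T+1}\chi(v_t)$ in every role, for every $t$.
4. Put the *readout* $W\sum_j\chi\big(o_j-M\sigma_j(e_i)\big)$ in role $i$. Here $o_j$ is output $j$, and $M>0$ is a point at which $\chi$ is differentiable.

Each role reads only the code of its own entity, so this is a distance model. Its auxiliary dimension and number of rows per role are $O(k(S+kb))$. The fit has a minimizer by coercivity, and it splits over the blocks. Consider a query with position $i$ open.

*Block $i$ evaluates the circuit.* Its readout is absent from the fit. Let $v^*$ hold the correct input and gate values, and the outputs $\varepsilon\mathbf q$. We claim that any minimizers $v^\eta$ converge to $v^*$ as $\eta\to0$.

Suppose that $v^\eta_{<t}\to v^*_{<t}$. Compare $v^\eta$ with the vector that keeps $v^\eta_{<t}$ and uses $v^*$ from coordinate $t$ onward. All energies are nonnegative, and the later ones are bounded at this second vector. Dividing by $\eta^t$ gives
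$$E_t(v^\eta_t;v^\eta_{<t})\le E_t(v^*_t;v^\eta_{<t})+O(\eta).$$
So $v^\eta_t$ is bounded, and each of its limit points minimizes $E_t(\cdot\,;v^*_{<t})$. That minimizer is unique and equals $v_t^*$. The claim follows by induction.

*The readout orders the candidates.* Since $\chi$ is even, the readout energy of candidate $e$ at the outputs $\varepsilon\mathbf q$ is
$$W\Big(b\,\chi(M)-\varepsilon\chi'(M)\langle\mathbf q,\sigma(e)\rangle+o(\varepsilon)\Big),$$
and $\chi'(M)>0$. There are finitely many queries. Choose $\varepsilon$ small, and then $\eta$ small. Every strict comparison of the encoder is then reproduced by the readout with a gap of at least $W\gamma$, where $\gamma>0$ does not depend on $W$.

*The other blocks do not interfere.* For $i'\ne i$, consider the point of block $i'$ whose outputs are $M\sigma(e_{i'})$ and whose other coordinates are zero. Its energy does not depend on $W$. Because of the terms in item 3, every minimizer of this block is therefore bounded independently of $W$.

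Apart from the readout of block $i$, the only terms of role $i$ that depend on the candidate are the input energies of these other blocks. They are bounded independently of $W$. For large $W$, the readout therefore decides every strict comparison. ∎
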